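# Truncated Cooperative Cuts Are Pairwise: A Proof by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Kohli, Osokin and Jegelka that a truncated cooperative cut potential can be encoded by a pairwise random field with hidden units. We route each edge through a hidden node, after which a linear term is enough to switch the edge off. The proof uses only the triangle inequality and $|t|\ge t$, and no third-order term arises. It also gives a smaller model, because edges with a common endpoint can share their hidden node.

## 1. Introduction

Pairwise random fields for image segmentation charge for every edge on the object boundary, and so they tend to remove thin structures. The *cooperative cuts* of Jegelka & Bilmes [6] counter this by discounting boundary edges of the same type, at the price of a higher-order energy. Kohli, Osokin & Jegelka [9, Theorem 1] showed that the basic potential of this kind, a truncated cut on an edge group $\mathcal E_g$, becomes pairwise after adding $|\mathcal E_g|+1$ binary variables. This theorem is the basis of their deep model, which has since been used for lifted inference [5].

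The simplest proof known to us is the original one. It introduces a switching variable $h$, following the lower envelopes of Kohli & Kumar [8] (see also [4]), and multiplies the cut by $h$. The product is no longer pairwise. It is therefore expanded as a Boolean polynomial, and each cubic monomial is removed with the identity

$$-x_ix_jh=\min_{z\in\{0,1\}} z\,(2-x_i-x_j-h) \tag{1}$$

of [10, 3]. Rosenberg's substitution [12] could replace (1), but it needs a penalty polynomial and a bound on the penalty weight.

In this note, we keep the switching variable but multiply it only by linear terms. This has three benefits: (i) The function is pairwise from the start, so the polynomial expansion, the identity (1) and the regrouping of terms are all unnecessary. (ii) The same argument needs just one hidden node per pixel of a vertex cover, instead of one per edge. (iii) It involves no Boolean algebra, and hence also applies to ordered labels.

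## 2. Cuts with Coupled Edges

Let $\mathcal V$ be a set of pixels with labels $x_i\in\{0,1\}$. The edges between them are divided into groups $\mathcal E_g$, $g\in\mathcal G$, and carry weights $\theta_{ij}\ge0$. The cut weight of a group and its truncated potential are

$$S_g(\mathbf x)=\sum_{ij\in\mathcal E_g}\theta_{ij}|x_i-x_j|,\qquad \Psi_g(\mathbf x)=\min\{S_g(\mathbf x),\,T\}, \tag{2}$$

where $T$ is a real number. Together with arbitrary unary potentials $\phi_i$, they define the energy

$$E(\mathbf x)=\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{g\in\mathcal G}\Psi_g(\mathbf x). \tag{3}$$

A function is *pairwise* if it is a sum of terms that each depend on at most two variables. We say that $Q(\mathbf x,\mathbf w)$ *represents* $\Psi$ if $\Psi(\mathbf x)=\min_{\mathbf w}Q(\mathbf x,\mathbf w)$ for every $\mathbf x$. This is the equivalence established in [9]. It allows $Q$ to replace $\Psi$ in any energy without changing the minimum or the optimal labelings.

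We write each edge as an ordered pair $ij$, in either order, and let $U$ be the set of first endpoints of the edges in $\mathcal E_g$. Then $|U|\le|\mathcal E_g|$.

## 3. A Direct Pairwise Representation

The idea is to measure both ends of an edge against a hidden label $z$. If $z$ copies one end, the two distances add up to the cost of the edge. If $z=0$, both distances are linear in $\mathbf x$, and a linear term can cancel them.

**Theorem 1.** *The potential $\Psi_g$ in (2) is represented by a pairwise function with $|U|+1\le|\mathcal E_g|+1$ binary auxiliary variables.*

*Proof.* Take binary variables $h$ and $z_i$, $i\in U$, and the pairwise function

$$Q_g=Th+\sum_{ij\in\mathcal E_g}\theta_{ij}\Big[\,|x_i-z_i|+|x_j-z_i|-h(x_i-z_i)-h(x_j-z_i)\Big]. \tag{4}$$

If $h=0$, each bracket is at least $|x_i-x_j|$ by the triangle inequality, with equality when all $z_i=x_i$. So $\min_{\mathbf z}Q_g=S_g(\mathbf x)$.

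If $h=1$, each bracket is at least $0$ because $|t|\ge t$, with equality when all $z_i=0$. So $\min_{\mathbf z}Q_g=T$.

Hence $\min_{h,\mathbf z}Q_g=\min\{S_g(\mathbf x),T\}$. $\square$

This proves [9, Theorem 1] in full. The edges can be ordered so that $U$ lies in any given vertex cover of $\mathcal E_g$. For a clique on $n$ pixels, for instance, (4) then uses $n$ auxiliary variables instead of $\binom n2+1$. The rest of the note gives consequences of the same argument.

**Piecewise linear concave functions.** A nondecreasing, concave, piecewise linear function on $[0,\infty)$ with breakpoints $T_1,\dots,T_K$ has the form

$$F(s)=F(0)+bs+\sum_{k=1}^K c_k\min\{s,T_k\},$$

where $b\ge0$ is the last slope and $c_k>0$ is the drop in slope at $T_k$. As in [9], we apply Theorem 1 to each truncation with its own auxiliary variables. This represents $F(S_g(\mathbf x))$ with $K(|U|+1)$ of them.

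**Directed edges.** Now let the order of each pair $ij$ be its direction, and let $(t)_+=\max\{t,0\}$. The directed potential is

$$\Psi_g^+(\mathbf x)=\min\Big\{\sum_{ij\in\mathcal E_g}\theta_{ij}(x_i-x_j)_+,\;T\Big\}. \tag{5}$$

The following statement contains [9, Corollary 1].

**Corollary 1.** *The potential (5) is represented by a pairwise function with $|U|+1\le|\mathcal E_g|+1$ binary auxiliary variables.*

*Proof.* Let $B_{ij}$ be the bracket in (4), and consider the pairwise function

$$Q_g^+=Th+\tfrac12\sum_{ij\in\mathcal E_g}\theta_{ij}\big[B_{ij}+(1-h)(x_i-x_j)\big].$$

The added terms do not involve $\mathbf z$, so the minimizers in the proof of Theorem 1 remain optimal. For $h=1$ the minimum is $T$. For $h=0$ it is the sum in (5), since $\frac12(|t|+t)=(t)_+$. $\square$

## 4. Exact MAP Inference

The representation keeps the property on which the exact algorithm of [9] rests. Replace each $\Psi_g$ in (3) by $Q_g$, with separate auxiliary variables for each group, and fix the $|\mathcal G|$ switches. By (4), what remains consists of a constant, unary terms, and terms $\theta|u-v|$ with $\theta\ge0$ and binary variables $u,v$.

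Up to a constant, such a function is the weight of an $(s,t)$-cut [10]. Each term $\theta|u-v|$ is an edge of capacity $\theta$, and each unary term is an edge to a terminal. Trying all settings of the switches therefore minimizes (3) with $2^{|\mathcal G|}$ minimum cuts. This is the algorithm of [9], and we claim no gain in its running time.

### 4.1. Ordered labels

The proof of Theorem 1 uses only that labels are nonnegative and that $0$ is a label. Theorem 1 and Corollary 1 thus also hold for $x_i\in\{0,1,\dots,L\}$, with the $z_i$ ranging over the same set and $h$ still binary. This extension differs from the label-sensitive model of [9, Section 4.1]. We do not revisit that model or the approximation guarantees in [9].

## 5. Conclusions and Discussion

The pairwise representation of truncated cooperative cuts follows from one elementary inequality for each value of the switch.

**Relation to the original model.** Suppose we give each edge a private variable $z_{ij}$ in (4) and put $h_g=1-h$. For binary values we have $|x-z|=(x-z)(1-2z)$, so the bracket becomes

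$$(x_i+x_j-2z_{ij})(h_g-2z_{ij}).$$

Multiplying out gives the summand of [9, Eq. (9)]. The per-edge version of (4) is therefore the function of Kohli, Osokin & Jegelka. Our contribution is to write it as a subdivided cut plus a switched linear term. In that form it can be verified without order reduction, and its hidden nodes can be merged without further argument.

**Origin of the ingredients.** The switch is taken from [8, 9]. Splitting an edge at an intermediate point is a standard device. It appears in the expansion graphs of Boykov, Veksler & Zabih [2], and Lange & Keys [11] combine it with the triangle inequality to majorize a cut function. The tilted absolute value $|t|-ht$ is, up to scale, the loss used in quantile regression [7]. Finally, Boros & Gruber [1] observed that Rosenberg's substitution reduces $\sum_{ij}hx_ix_j$ with one variable per vertex of a vertex cover. The count $|U|+1$ can thus also be reached through cubic terms and penalties, both of which (4) avoids.
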